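# HOW FAR IS THE LEAST ENTERED RULE IMMUNE TO DEFORMED PRODUCTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zadeh proposed the least entered rule because it appeared to defeat the deformed products behind the classical exponential examples. We prove that it does. On a deformed product of simple polytopes with $\nu_1,\dots,\nu_k$ vertices and $n$ facets in all, the rule takes at most $n\sum(\nu_i-1)$ pivots, however ties are broken, provided the deformation is triangular or sufficiently small. For cubes this is the bound $m\cdot n$ which Zadeh hoped for.

A single extra inequality destroys this immunity. We cut an *undeformed* product of $k$ copies of an 8-dimensional polytope with one half-space, obtaining a problem with $5k+1$ rows and $13k+1$ columns. From a given starting basis, with ties broken by least index, the rule takes exactly $(12k+2)(2^k-1)-k$ nondegenerate pivots. After scaling the columns, the same holds with ties broken by the standard rule. The problems are also exponential for Cunningham's rule with a suitable cyclic order.

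## Introduction

In 1972, Klee and Minty [9] gave the first linear programs on which the simplex method is exponential. Jeroslow [8] and Goldfarb and Sit [7] followed with examples for other pivot rules. In 1980, Zadeh [12] observed that such examples are built by repeatedly deforming a product, a notion later made precise by Amenta and Ziegler [1]. As a remedy he proposed the *least entered rule*, which counts how often each column has entered the basis and chooses an improving column of smallest count. He argued informally that it resists deformed products, suggested combining it with the standard (largest relative cost) rule, and hoped for a bound of order $m\cdot n$ for $m$ rows and $n$ columns.

In 2011, Friedmann [6] gave a subexponential lower bound for the rule, with corrections by Disser and Hopp [5]. Disser, Friedmann and Hopp [4] then obtained an exponential bound. These examples come from large Markov decision processes and use tie-breaking rules written for the purpose. Zadeh [13] has since questioned them. Thomas [10] gave an exponential bound on abstract cubes, which need not be linear programs.

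This work does not say whether Zadeh's reasoning about products was right, or how far from a product one must go before the rule fails. We answer both questions.

Theorem 1 confirms the reasoning. It covers triangular deformations of any size, which include the iterated products of simple polytopes in [1]. It also covers small deformations in which every factor may influence every other. The same bound holds for the other two rules discussed in [12]. Cunningham's *least recently considered* (LRC) rule scans the columns cyclically and enters the next improving one. Johnson's *least recently basic* (LRB) rule enters an improving column which has been nonbasic longest.

Theorems 2 and 3 show that the least entered rule fails as soon as one inequality is added. Our problems consist of identical $5\times 13$ blocks joined by one linking row, and ties are broken by least index or by the standard rule. We know of no published superpolynomial bound on linear programs for either version of the rule, even without a restriction on structure. Theorem 4 treats the LRC rule on the same problems. That rule was shown to be exponential on general problems by Avis and Friedmann [2].

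Three ideas are borrowed. Our "sweeps" are essentially Cunningham's stages [3]. Fixing one facet at a time under a dominance condition resembles Ye's analysis of discounted decision processes [11]. Building a binary counter whose idle parts keep their entry counts balanced is Friedmann's idea [6]. The proofs below are self-contained.

## Sweeps

All problems are maximizations. A column is *improving* if its relative cost is positive.

Consider a sequence of improving pivots which ends at an optimal basis. A *sweep* starting at a nonoptimal basis $B_p$ ends at the first $B_q$ such that no column is improving at all of $B_p,\dots,B_q$. The next sweep starts at $B_q$, unless $B_q$ is optimal.

**Lemma 1.** A run of the least entered, LRC or LRB rule which consists of $\sigma$ sweeps has at most $n\sigma$ pivots, however ties are broken.

*Proof.* In a sweep $B_p,\dots,B_q$, some column $h$ is improving at all of $B_p,\dots,B_{q-1}$. It cannot enter before the last pivot of the sweep.

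For the least entered rule, suppose all counts are at most $a$ at $B_p$. A column chosen during the sweep has count at most that of $h$, so all counts are at most $a+1$ at $B_q$. Hence no column enters more than $\sigma$ times in the run.

The LRC scan cannot pass $h$ without entering it. The LRB rule prefers $h$ to every column which left the basis during the sweep. In both cases no column enters twice in one sweep. ⊠

## Deformed Products

Let $V_i=\{x_i: A_ix_i\le b_i\}$, $i=1,\dots,k$, be simple polytopes in which every row defines a facet. Write $\nu(F)$ for the number of vertices of a polytope $F$. We call

$$P=\Big\{(x_1,\dots,x_k):\ A_ix_i+\sum_j E_{ij}x_j\le b_i',\quad i=1,\dots,k\Big\}$$

a *deformed product* of the $V_i$ if it is a simple polytope whose vertices have the same sets of tight rows as those of $V_1\times\dots\times V_k$. A vertex $v$ of $P$ is then a tuple $(v_1,\dots,v_k)$ of vertices of the factors, and a pivot moves one $v_i$ along an edge. The columns of the linear program are the $n$ slack variables.

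The deformation is *triangular* if $E_{ij}=0$ for $j\ge i$. Its *size* is $\max_j\sum_i\|E_{ij}\|$, where $\|E\|$ is the largest $\ell_1$ norm of a row of $E$.

**Theorem 1.** For every finite list of simple polytopes there is a $\delta>0$ with the following property. Let $P$ be a deformed product of any number of factors $V_i$ from the list, and let the deformation be triangular or of size at most $\delta$. Then, for every objective, starting vertex and way of breaking ties, the least entered, LRC and LRB rules take at most

$$n\sum_i\big(\nu(V_i)-1\big)$$

pivots.

*Proof.* We first fix two constants. Let $V=\{x:Ax\le b\}$ be on the list. For a vertex $w$ and an objective $\gamma$, let $\lambda(w,\gamma)$ be the solution of $A^T\lambda=\gamma$ supported on the rows tight at $w$. A slack is improving exactly when its multiplier is negative.

For a face $F$ of $V$, let $\gamma^F$ be the orthogonal projection of $\gamma$ on the linear space $L_F$ parallel to $F$, and let $|\gamma^F|$ be its Euclidean length. Call a row *free* if it is not tight on all of $F$. Since $\gamma-\gamma^F$ is a combination of the other rows, the free multipliers at a vertex of $F$ depend only on $\gamma^F$.

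(a) *There is a $C$ such that, for all vertices $w,w'$ of a face $F$ and all $\gamma,\gamma'$,*

$$\|\lambda(w,\gamma)-\lambda(w',\gamma')\|_1\le C\big(|\gamma^F|+\|\gamma-\gamma'\|_1\big).$$

Indeed, $\lambda(w,\gamma)-\lambda(w',\gamma)$ is linear in $\gamma$ and vanishes when $\gamma^F=0$. The remaining term $\lambda(w',\gamma-\gamma')$ is linear in $\gamma-\gamma'$.

For nonzero $\gamma^0\in L_F$, say that $\gamma\in L_F$ *agrees with* $\gamma^0$ if, at every vertex of $F$, each nonzero free multiplier of $\gamma^0$ has the same sign for $\gamma$.

(b) *There is a $\rho\in(0,1]$ such that, for each nonzero $\gamma\in L_F$, all vectors of $L_F$ within distance $\rho|\gamma|$ of $\gamma$ agree with a single nonzero $\gamma^0\in L_F$.*

The vectors agreeing with $\gamma^0$ form an open cone containing $\gamma^0$. These cones cover the unit sphere of $L_F$, so (b) follows from the Lebesgue number lemma.

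The list has finitely many faces, so one $C$ and one $\rho$ serve for all of them. Put $\delta=\rho/2C$.

Suppose the deformation has size at most $\delta$, and let $c=(c_1,\dots,c_k)$ be the objective. The multipliers $\lambda_i(v)$ at a vertex $v$ of $P$ satisfy

$$c_j=\gamma_j(v)+\sum_iE_{ij}^T\lambda_i(v),\qquad\text{where }\gamma_j(v)=A_j^T\lambda_j(v). \tag{1}$$

Thus $\lambda_j(v)=\lambda(v_j,\gamma_j(v))$. Factor $j$ is priced as if it stood alone with objective $\gamma_j(v)$.

We claim that an improving path to an optimum which lies in a face $F=F_1\times\dots\times F_k$ has at most $\sum(\nu(F_i)-1)$ sweeps. The proof is by induction on this sum. Let $\Lambda$ be the largest value of $|\gamma_i(v)^{F_i}|$ over all $i$ and all vertices $v$ of $F$. If $\Lambda=0$, no improving pivot stays in $F$, and there are no sweeps. Otherwise let the maximum be attained by the factor $j$ at the vertex $v^*$.

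Take any vertex $v$ of $F$ and put $D=\max_i\|\lambda_i(v)-\lambda_i(v^*)\|_1$. Subtracting the two instances of (1) gives $\|\gamma_i(v)-\gamma_i(v^*)\|_1\le\delta D$ for every $i$. By (a), $D\le C(\Lambda+\delta D)$, so $D\le 2C\Lambda$. Therefore

$$|\gamma_j(v)^{F_j}-\gamma_j(v^*)^{F_j}|\le 2C\delta\Lambda=\rho\Lambda .$$

By (b), there is one nonzero $\gamma^0\in L_{F_j}$ with which $\gamma_j(v)^{F_j}$ agrees at every vertex $v$ of $F$.

A pivot in factor $j$ therefore releases a row whose $\gamma^0$-multiplier is negative or zero. In the first case $\gamma^0\cdot v_j$ increases. In the second, this value and all the $\gamma^0$-multipliers are unchanged.

Let $G$ be the face of $F_j$ on which $\gamma^0$ is largest. It is a proper face. If a sweep starts with $v_j\notin G$, some free row has a negative $\gamma^0$-multiplier. Its slack remains improving until $\gamma^0\cdot v_j$ increases, so an increase occurs during the sweep. Hence at most $\nu(F_j)-\nu(G)$ sweeps start with $v_j\notin G$. Once $v_j$ is in $G$ it stays there, and induction applies to the remaining sweeps with $G$ in place of $F_j$. This proves the claim, and Lemma 1 gives the bound.

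For a triangular deformation, substitute $x_j=\theta^jx_j'$ and divide the rows of block $i$ by $\theta^i$. This preserves the $A_i$ and the set of improving columns at each vertex, and replaces $E_{ij}$ by $\theta^{j-i}E_{ij}$. For large $\theta$ the size is at most $\delta$, so the bound on sweeps holds again. ⊠

A deformed $m$-cube has $m$ rows in standard form and $\sum(\nu(V_i)-1)=m$. The bound is then exactly $m\cdot n$.

## A Counter with One Linking Row

The bad problems are built in two steps. The first is a resource allocation problem whose bases can count in binary. Fix $k\ge1$, put $R=2k+2$ and $p_j=(2R)^j$, and consider

$$
\begin{aligned}
\text{maximize}\quad&\sum_j p_j\big(Rx_j+(2R-1)y_j\big)\\
\text{subject to}\quad&\sum_j(Rx_j+y_j)+s=k+1,\\
&x_j+y_j+g_j=1\qquad(j=1,\dots,k),
\end{aligned}\tag{2}
$$

with all variables nonnegative. We call $x_1,y_1,\dots,x_k,y_k$, in this order, the *main* columns, and $s,g_1,\dots,g_k$ the *plain* columns.

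Bit $j$ is set when $y_j=1$. Activity $x_i$ wastes the resource and drives its price so high that the lower bits are worth clearing. It is then replaced by $y_i$, and the price returns to zero.

We use the three kinds of bases in Table 1. Here $J\subseteq\{1,\dots,k\}$ and $i\notin J$. The *price* $p$ is the dual variable of the linking row. All basic values are positive.

| Basis | Basic columns | Key value | Price $p$ |
|---|---|---|---|
| I$(J)$ | $s$; $y_j$ for $j\in J$; $g_j$ for $j\notin J$ | $s=k+1-\lvert J\rvert$ | $0$ |
| II$(i,J)$ | I$(J)$ with $x_i$ in place of $s$ | $x_i=(k+1-\lvert J\rvert)/R$ | $p_i$ |
| III$(i,J)$ | II$(i,J)$ with $y_i$ in place of $g_i$ | $x_i=(k-\lvert J\rvert)/(R-1)$ | $-p_i$ |

Table 1: Bases of the counter.

Let $\pi_j$ be the dual variable of the row containing $g_j$. It equals $(2R-1)p_j-p$ when $y_j$ is basic, and $0$ when $g_j$ is basic. The relative costs of $s$ and $g_j$ are $-p$ and $-\pi_j$. Those of the main columns are

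$$r(x_j)=R(p_j-p)-\pi_j,\qquad r(y_j)=(2R-1)p_j-p-\pi_j. \tag{3}$$

The number $(2R-1)p_j-p_i$ is negative for $j<i$ and positive for $j\ge i$. So no nonbasic plain column has relative cost zero, and we have the following facts.

**(i)** At I$(J)$, no plain column is improving. Also $r(x_j)<0$ for $j\in J$, and $r(x_j)>0$ for $j\notin J$.

**(ii)** At II$(i,J)$, the improving plain columns are the $g_j$ with $j\in J$ and $j<i$. If there are none, then $r(x_j)<0$ and $r(y_j)<0$ for all $j<i$, and $r(y_i)>0$.

**(iii)** At III$(i,J)$, the only improving plain column is $s$.

Put $M=5Rp_k$ and $\kappa=1-p$. At all these bases $|\kappa|\ge1$ and $|r|\le4Rp_k$, which gives one more fact.

**(iv)** $M|\kappa|>|r|$ for every main column. The number $\kappa$ is negative at bases of kind II and positive at the others.

## Fooling the Least Entered Rule

The rule would not follow the counter in (2), since the high bits have small counts and would soon be entered. We replace each main column by six columns, all of which can be entered again and again without changing the basis of the counter.

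Let $\varepsilon>0$ be small. For each main column $t$, introduce a *latch*. It consists of variables $t_1,\dots,t_6\ge0$ and two rows

$$t_1+t_6-t_3-t_4-t_5=-\varepsilon,\qquad t_2+t_5=2\varepsilon. \tag{4}$$

Replace $t$ by $t_1+t_6$ throughout (2). Finally, add

$$\sum_t\big(Mt_5+\varepsilon t_4+\varepsilon t_6\big)$$

both to the objective and to the left side of the linking row. Call the resulting problem $L_k$. It has $5k+1$ rows and $13k+1$ columns.

The *state* of a latch is the list of subscripts of its basic columns. The five states 15, 56, 25, 23, 24 are *closed*. The eight states containing one subscript from each of $\{1,6\}$, $\{3,4\}$, $\{2,5\}$ are *open*.

Without the linking row and $s$, the constraints split into $k$ identical blocks, each with 13 columns and 5 rows. They define a product $V^k$, and $V$ is a simple 8-dimensional polytope. To see this, note that (4) forces at least two positive variables in each latch. One of $x_j,y_j,g_j$ is at least $1/3$, which for $\varepsilon<1/3$ forces a fifth positive variable in the block. A vertex of $V$ has either $g_j>0$ and two closed latches, or one open and one closed latch. Thus $\nu(V)=25+80=105$, and Theorem 1 bounds every run on $V^k$ by $1352k^2$ pivots. The feasible region of $L_k$ is $V^k$ cut by one half-space, with slack $s$.

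A *lift* of a basis $B$ of Table 1 consists of the plain columns of $B$, any open state for each main column in $B$, and any closed state for each other main column.

**Lemma 2.** For all sufficiently small $\varepsilon$, every lift is a basis of $L_k$ with positive basic values. Facts (i)–(iv) hold at the lift, with $r$ and $\kappa$ computed from the lift's own dual variables $p,\pi_j$.

*Proof.* A lift has $5k+1$ columns. Consider a linear dependence among them at $\varepsilon=0$. The rows (4) force the coefficients of a closed latch to vanish. In an open latch they force the coefficient of $t_2$ or $t_5$ to vanish and the other two to be equal. What remains is a dependence among the columns of $B$. So the lift is nonsingular at $\varepsilon=0$, and its primal and dual solutions are continuous there.

By (4), the basic values in a closed latch are $\varepsilon$ or $2\varepsilon$. In an open latch, whichever of $t_2,t_5$ is basic equals $2\varepsilon$. Every other basic value tends to a basic value of $B$, which is positive.

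Let $\lambda,\mu$ be the dual variables of the two rows (4), and let $r=r(t)$. The relative costs in the latch are

$$
\begin{aligned}
\bar c_1&=r-\lambda, & \bar c_2&=-\mu, & \bar c_3&=\lambda,\\
\bar c_4&=\lambda+\varepsilon\kappa, & \bar c_5&=M\kappa+\lambda-\mu, & \bar c_6&=r+\varepsilon\kappa-\lambda .
\end{aligned}\tag{5}
$$

At $\varepsilon=0$, an open latch has $\lambda=0$ and $r=0$. So $p$ and the $\pi_j$ tend to the dual solution of $B$. Facts (i)–(iv) rest on strict inequalities, which persist. ⊠

Suppose two lifts differ by one exchange and the incoming column is improving at the first. Both are feasible and nondegenerate, so entering that column leads to the second, with no tie in the ratio test. We therefore need to check only relative costs.

Table 2 lists exchanges within one latch. Each relative cost is found from (5) by setting those of the basic columns to zero.

| Entering | Changes of state | Relative cost |
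|---|---|---|
| $t_1$ | 56→15, 456→145, 356→135, 236→123 | $-\varepsilon\kappa$ |
| $t_2$ | 15→25, 145→124, 135→123 | $-M\kappa-r$ |
| $t_3$ | 25→23 | $-M\kappa$ |
| $t_3$ | 124→123 | $-\varepsilon\kappa$ |
| $t_4$ | 23→24, 123→124, 236→246, 356→456 | $\varepsilon\kappa$ |
| $t_5$ | 24→25, 124→145, 246→456 | $(M-\varepsilon)\kappa$ |
| $t_6$ | 25→56 | $(M+\varepsilon)\kappa+r$ |
| $t_6$ | 145→456 | $\varepsilon\kappa$ |

Table 2: Pivots which leave the basis of the counter unchanged.

By (iv), the listed pivots on $t_1,t_2,t_3$ are improving when $\kappa<0$. Those on $t_4,t_5,t_6$ are improving when $\kappa>0$. As the price rises and falls, a latch can enter each of its six columns once and return to its starting state, whether it is open or closed.

Two more consequences of (5) describe a latch which is waiting for the price to change.

**(v)** Let $\kappa>0$ and let the state be 56 or 456. Then $\bar c_1=-\varepsilon\kappa$ and $\bar c_2=-(M+\varepsilon)\kappa-r$ are negative. In state 456, $\bar c_3=-\varepsilon\kappa<0$. In state 56, $\bar c_3=r+\varepsilon\kappa$.

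**(vi)** Let $\kappa<0$ and let the state be 23 or 123. Then $\bar c_4=\varepsilon\kappa$ and $\bar c_5=M\kappa$ are negative. In state 123, $\bar c_6=\varepsilon\kappa<0$. In state 23, $\bar c_6=r+\varepsilon\kappa$.

In state 56 we also have $\bar c_4=r+2\varepsilon\kappa$ at any price. For small $\varepsilon$, both $r+\varepsilon\kappa$ and $r+2\varepsilon\kappa$ have the sign of $r$ in all the cases listed in (i) and (ii).

The parameter $\varepsilon$ needs only polynomially many digits. Every basic value and relative cost is a quotient of minors, of order at most $5k+2$, of the data of $L_k$. Each minor is a polynomial in $\varepsilon$ with integer coefficients whose absolute values sum to at most $H=(5k+2)!\,(2M)^{5k+2}$. Such a polynomial has constant sign on $0<\varepsilon\le1/H$, because its lowest term dominates. We take $\varepsilon=1/H$, which has $O(k^2\log k)$ digits.

## The Pivot Sequence

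Number the columns of $L_k$ as follows. The plain columns come first. Then come all the columns $t_1$, then all the $t_2$, and so on through $t_6$. Within each of these six groups the latches appear in the order $x_1,y_1,\dots,x_k,y_k$. The starting basis is the lift of I$(\emptyset)$ with every latch in state 56, and all counts start at zero.

**Theorem 2.** From this basis, the least entered rule with ties broken by least index solves $L_k$ in exactly $(12k+2)(2^k-1)-k$ pivots, all nondegenerate.

*Proof.* We divide the run into rounds and show by induction that after $a$ rounds:

- the basis is a lift of I$(J)$, where $\sum_{j\in J}2^{j-1}=a$;
- every latch is in state 56 or 456;
- every latch column has count $a$, and every plain column has count at most $a$.

Let $a<2^k-1$, and let $i$ be the least index not in $J$. The next round has six steps.

*Step 1.* By (i), no plain column is improving. By (v), no $t_1$ or $t_2$ is improving, and the first improving $t_3$ belongs to the latch $x_i$. This column enters and $s$ leaves. The latch $x_i$ is now in state 356, and the basis is a lift of II$(i,J)$.

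*Step 2.* By (ii), the columns $g_1,\dots,g_{i-1}$ are improving, and each remains so until it enters. They have counts at most $a$ and win all ties against latch columns. So they enter next, in some order. When $g_j$ enters, the latch $y_j$ goes from 456 to 56. We reach a lift of II$(i,J')$, where $J'=J\setminus\{1,\dots,i-1\}$.

*Step 3.* Now $\kappa<0$, and no plain column is improving. The rule enters all the $t_1$, then all the $t_2$, and then all the $t_3$ except that of $x_i$, which entered in Step 1. Indeed, each in its turn is the first latch column of count $a$, and it is improving by Table 2. The states change as follows:

$$56\to15\to25\to23,\qquad 456\to145\to124\to123,\qquad 356\to135\to123 .$$

*Step 4.* The latch columns of count $a$ are now the $t_4$, $t_5$ and $t_6$. By (vi) and (ii), the first improving one is $t_6$ in the latch $y_i$. It enters and $g_i$ leaves. That latch is now in state 236, and the basis is a lift of III$(i,J')$.

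*Step 5.* By (iii), $s$ is the only improving plain column. Its count is at most $a$, so it enters. The latch $x_i$ goes from 123 to 23, and the basis is a lift of I$(J'\cup\{i\})$.

*Step 6.* Now $\kappa>0$, and no plain column is improving. As in Step 3, the rule enters all the $t_4$, then all the $t_5$, and then all the $t_6$ except that of $y_i$. The states change as follows:

$$23\to24\to25\to56,\qquad 123\to124\to145\to456,\qquad 236\to246\to456 .$$

In this round every latch column has entered exactly once, and every plain column at most once. The set $J'\cup\{i\}$ represents $a+1$. This completes the induction.

After $2^k-1$ rounds, $J=\{1,\dots,k\}$. By (i), (v) and the formula for $\bar c_4$ in state 56, the basis is optimal.

Each round has $12k+1$ pivots outside Step 2. Each pivot of Step 2 clears one bit. Bits are set $2^k-1$ times and $k$ remain set at the end, so Step 2 contributes $2^k-1-k$ pivots in all. Adding these numbers gives the stated total. ⊠

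## Breaking Ties by the Standard Rule

Scaling, as used by Klee and Minty, transfers the result to the combination suggested in [12].

**Theorem 3.** The columns of $L_k$ can be scaled, by positive rationals with polynomially many digits, so that the least entered rule with ties broken by largest relative cost performs the pivots of Theorem 2.

*Proof.* Relative costs are quotients of minors. So all positive relative costs, at all bases, lie in an interval $[1/K,K]$, where $K$ is an integer with polynomially many digits. Multiply column number $h$, together with its objective coefficient, by $(2K^2)^{-h}$. This multiplies its relative cost by the same factor, and changes neither the improving columns nor the outcome of any ratio test. Of any two improving columns, the one of lower index now has the larger relative cost. ⊠

## The Least Recently Considered Rule

For Cunningham's rule we use the following cyclic list, scanned from the beginning:

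- the triples $(t_1,t_2,t_3)$, for the latches in the order $x_1,x_2,y_2,\dots,x_k,y_k,y_1$;
- the columns $g_1,\dots,g_k$;
- the triples $(t_4,t_5,t_6)$, for the latches in the order $x_1,y_1,\dots,x_k,y_k$;
- the column $s$.

The starting basis is as before, except that the latch $y_1$ is in state 23.

**Theorem 4.** With this list and starting basis, the LRC rule takes at least $2^k-1$ pivots on $L_k$.

*Proof.* We show that each pass through the list adds one to the counter. At the start of a pass the basis is a lift of I$(J)$, and the latch $y_1$ is in state 23 or 456. The other latches are in state 56 or 456, except that one $y_j$ with $j>1$ may be in state 236 if $1\notin J$.

Let $i$ be the least index not in $J$. By (i) and (v), the first pivot opens $x_i$ into state 356 and makes $\kappa$ negative. By Table 2, the remaining triples $(t_1,t_2,t_3)$ bring their latches to state 23 or 123.

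Suppose $i=1$. The last of these latches is $y_1$, which is already in state 23 and has $\bar c_1=r(y_1)>0$. It opens into state 123, and $g_1$ leaves. No $g_j$ is then improving. Since $\kappa>0$, the triples $(t_4,t_5,t_6)$ bring every latch to state 56 or 456. Finally $s$ enters, and $x_1$ closes into state 56.

Suppose $i>1$. The columns $g_1,\dots,g_{i-1}$ enter, closing $y_1$ into state 23 and $y_2,\dots,y_{i-1}$ into state 56. By (ii), (vi) and (5), no triple $(t_4,t_5,t_6)$ before that of $y_i$ contains an improving column. The latch $y_i$ opens into state 236, and $g_i$ leaves. Now $\kappa>0$, so the later latches return to state 56 or 456. Finally $s$ enters, and $x_i$ closes into state 56.

In both cases the starting conditions hold for the next value of the counter. ⊠

## Checking the Examples

The case $k=1$ can be followed by hand. Here $R=4$, $p_1=8$ and $M=160$. Write $x^{h}$ and $y^{h}$ for column $t_h$ of the two latches. The 13 entering columns of Theorem 2 are

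$$x^3\ \ \big|\ \ x^1\,y^1\,x^2\,y^2\,y^3\ \ \big|\ \ y^6\ \ \big|\ \ s\ \ \big|\ \ x^4\,y^4\,x^5\,y^5\,x^6 ,$$

where the groups are Steps 1, 3, 4, 5 and 6. Up to terms of order $\varepsilon$, the price takes the values $0,\ 8,\ -8,\ 0$ in turn.

It is also easy to see which hypothesis of Theorem 1 fails. Add to the linking row a variable $u\ge0$ with objective coefficient $-2p_k$. It is never improving at a lift, so the pivots are unchanged. The constraints are now a triangular system obtained from $V^k$ by adding one dimension and two facets, as in a Klee–Minty step. The difference is that the two new facets meet.

The lower bounds are proved only for the tie-breaking rules and the cyclic order stated above. We have not determined whether one cut also suffices for the LRB rule, or for the least entered rule with ties broken at random or by maximum increase.
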